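# Feature Matching at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The catch-all estimator of Xia and Tong (2011) fits a time series model by minimizing its prediction errors up to $m$ steps ahead. Its distribution theory holds $m$ fixed. Yet the case for the method rests on letting $m$ grow, and applications take $m$ as large as the sample size $T$. We develop the distribution theory for growing $m$.

Suppose first that the forecasts of the model, which may be wrong, settle on a nonrandom level or cycle. Then the estimator is root-$T$ normal with no restriction on the growth of $m<T$. For a limit cycle observed with small errors, we find its asymptotic bias and variance, and weights that remove the bias at no cost in variance.

Suppose next that the errors can carry a starting value across a basin boundary, as Gaussian errors do. For first-order hyperbolic skeletons and $m/\log T\to\infty$, we show under a nondegeneracy condition that the exact rate is $T^{-1/(3+D)+o(1)}$, where $D$ is the Hausdorff dimension of the boundary. When the boundary is finite, or mixing and nonlattice, we obtain the limit law. For a scalar parameter it is that of the minimizer of a parabola plus a fractional Brownian motion of index $(1-D)/2$. Every $D\in[0,1)$ occurs.

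## 1. Introduction

A dynamical model is often judged by what it does when left to run. It should settle at the right level, or oscillate with the right period and amplitude. A good one-step fit guarantees none of this when the model is wrong or the data are noisy. Xia and Tong (2011) therefore proposed fitting a single model to all prediction horizons up to $m$. Two simple models show what can happen when $m$ is large.

### 1.1 Two Models and Their Long-Range Forecasts

1. *A stationary autoregression.* Its forecasts approach the mean, whatever the autoregressive coefficients. Distant horizons thus say almost nothing about these coefficients, and the Hessian of the averaged criterion becomes singular as $m\to\infty$. It is not obvious that the coefficients can still be estimated at the usual rate.

2. *A population cycle.* Let the skeleton $x_{t+1}=g_\theta(x_t)$ have an attracting cycle. A forecast started from a noisy observation joins the cycle, but perhaps in the wrong phase. The starting values that lead to different phases are separated by a boundary, which may be a point or a Cantor set and which moves with $\theta$. A tiny change in $\theta$ can therefore change a forecast at every distant horizon.

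### 1.2 Aims and Earlier Work

Xia and Tong give two results on their prediction-based estimator. The *normality theorem* (their Theorem D) states that, for fixed $m$ and stationary mixing data, it is root-$T$ normal about the minimizer of the expected criterion. The *cycle theorem* (part 2 of their Theorem C) states that this minimizer tends to the true parameter as $m\to\infty$. It assumes a limit cycle, small errors, and negative Lyapunov exponents throughout the parameter space. Neither result describes the estimator when $m$ grows with $T$, as in their blowfly and measles analyses.

Later work known to us leaves this question open. Chan and Tsay (2011) extended the criterion to conditional variances. Somalwar et al. (2026) compared one-step and multi-step losses for linear systems at a fixed horizon; see also Findley, Pötscher and Wei (2004). Farina and Piroddi (2011) related multi-step criteria to simulation error, and Aceituno et al. (2025) studied how the loss becomes rough as the horizon grows. McGoff and Nobel (2020) proved consistency of a different estimator, which fits a single trajectory, for families of zero entropy.

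Section 2 extends the normality theorem to all horizons. Section 3.1 turns the cycle theorem into a limit law for the estimator and drops all assumptions on the dynamics of competing parameter values. Section 3.2 contains our principal result, the rate and limit law when the errors are not confined to a small neighborhood of zero. Formal statements and proofs are in the Appendix.

## 2. Matching with a Growing Horizon

### 2.1 The Criterion

Let $Y_t=(y_t,\ldots,y_{t-p+1})$ be observed for $1\le t\le T$. Let $g_\theta^{[k]}(Y_t)$ be the $k$-step forecast of the postulated model, with $\theta$ in a compact set $\Theta\subset\mathbb R^q$. For weights $0\le w_k\le1$, which may depend on $T$, put

$$
Q_T(\theta)=\frac1{TW_T}\sum_{k=1}^{T-1}w_k\sum_{t=1}^{T-k}\{y_{t+k}-g_\theta^{[k]}(Y_t)\}^2,\qquad W_T=\sum_{k=1}^{T-1}w_k\Big(1-\frac kT\Big).
$$

The catch-all estimator $\tilde\theta_T$ is any measurable minimizer of $Q_T$. The optimal parameter $\vartheta_T$ is a minimizer of $\mathbf EQ_T$. By *equal weights* we mean $w_k=1\{k\le m\}$ with $m<T$.

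Late observations serve as targets more often than early ones. We measure this imbalance by

$$
a_s=W_T^{-1}\sum_{k<s}w_k,\qquad \kappa_T=T^{-1}\sum_{s=1}^Ta_s^2 .
$$

The $a_s$ average to one, so $\kappa_T\ge1$. For equal weights with $m/T\to c_0$, direct summation gives

$$
\kappa_T\to\kappa=\frac{1-2c_0/3}{(1-c_0/2)^2},\tag{2.1}
$$

which increases from $1$ to $4/3$ on $[0,1]$.

### 2.2 Forecasts That Settle

We allow the law of the data to have a period $\pi$, and write $\langle\cdot\rangle$ for an average over $t=1,\ldots,\pi$. Suppose that $\theta=(\alpha,\beta)$, either block possibly absent, and that

$$
g_\theta^{[k]}(Y_t)=\mu_{t+k}(\alpha)+r_{t,k}(\theta).\tag{2.2}
$$

Here $\mu_t$ is nonrandom with period $\pi$, and the transient $r_{t,k}$ dies out as $k$ grows. Under moment, mixing and uniqueness conditions, $\sqrt T(\tilde\theta_T-\vartheta_T)$ is then asymptotically normal, however fast the horizon grows. See Theorem A in the Appendix.

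For fixed $m$, take $\mu_t=0$ and $\theta=\beta$. Then (2.2) is no restriction, and we recover the normality theorem with its moment conditions taken uniformly in $\theta$.

For an autoregression, $\alpha$ is the mean and $\beta$ holds the coefficients. The transient decays geometrically on compact subsets of the stationarity region. In the first-order case with equal weights and $m\to\infty$, the limiting coefficient minimizes $\sum_{k\ge1}\{\beta^k-\operatorname{corr}(y_0,y_k)\}^2$. The best match to the entire autocorrelation function is thus estimated at rate root-$T$, even with $m=T-1$.

## 3. Skeletons Observed with Error

Let $y_t=x_t+\eta_t$, where $x_t$ is nonrandom with period $\pi$ and the $\eta_t$ are i.i.d. with mean zero and variance $\sigma^2$. Forecasts are now obtained by iterating a skeleton $g_\theta$.

### 3.1 Small Errors

Suppose $x_t$ is an attracting cycle of $g_{\theta_0}$, for a skeleton of any order $p$. Let $\mu_t(\theta)$ be its continuation to nearby $\theta$, and put $\Sigma=\langle\partial_\theta\mu_t\,\partial_\theta\mu_t^\top\rangle$ at $\theta_0$. For small bounded errors, equal weights and $m\to\infty$,

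$$
\sqrt T(\tilde\theta_T-\vartheta_T)\Rightarrow N(0,\kappa\sigma^2\Sigma^{-1}),\qquad W_T(\vartheta_T-\theta_0)\to b,\tag{3.1}
$$

where

$$
b=-\Sigma^{-1}\sum_{k\ge1}\Big\langle\mathbf E\big[\{g_{\theta_0}^{[k]}(Y_t)-x_{t+k}\}\,\partial_\theta g_{\theta_0}^{[k]}(Y_t)\big]\Big\rangle .
$$

Other parameter values may give chaotic or explosive skeletons. See Theorem B.

### 3.2 Errors That Cross a Basin Boundary

Now let $p=1$. The signal need not be an orbit of the model. Call $g_\theta$ *hyperbolic* if:

- it has finitely many attracting cycles, each with multiplier of modulus less than one;
- the set $K_\theta$ of points attracted to none of them is compact;
- some iterate of $g_\theta$ has derivative of modulus at least 2 on $K_\theta$.

Among smooth maps of a compact interval, hyperbolicity is an open and dense property (Kozlovski, Shen and van Strien, 2007).

Let $\vartheta=\lim\vartheta_T$ and $K=K_\vartheta$. Let $D$ be the Hausdorff dimension of $K$, and $\omega(s)$ the length of its $s$-neighborhood. The long-run cost of starting from $z\notin K$ at time $t$ is

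$$
\psi_t(z)=\lim_{n\to\infty}n^{-1}\sum_{k=1}^n\{x_{t+k}-g_\vartheta^{[k]}(z)\}^2 .
$$

It is constant on each *gap*, that is, each component of $\mathbb R\setminus K$.

The rate can be anticipated as follows. Moving $\theta$ by $s$ changes this cost by a fixed amount for a fraction of about $\omega(s)=s^{1-D+o(1)}$ of the starting values. The power $1-D$ is the uncertainty exponent of Grebogi et al. (1983). The criterion therefore fluctuates by $\{\omega(s)/T\}^{1/2}$. Its expectation, however, turns out to be smooth, and changes by only $s^2$. The two effects balance at the solution of

$$
T\delta_T^4=\omega(\delta_T),\qquad\text{so that}\qquad\delta_T=T^{-1/(3+D)+o(1)}.\tag{3.2}
$$

Theorem C proves that $\delta_T$ is the exact order of $\tilde\theta_T-\vartheta_T$ when $m/\log T\to\infty$, provided the boundary moves with $\theta$ and separates different costs.

When $K$ is finite, or mixing and nonlattice, Theorem D gives the limit law. For a scalar parameter it reads

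$$
T^{1/(3+D)}(\tilde\theta_T-\vartheta_T)\Rightarrow\Big(\frac{4\kappa\sigma_Z^2}{\Omega^2}\Big)^{1/(3+D)}\arg\min_u\{u^2+\mathbb B_{(1-D)/2}(u)\}.\tag{3.3}
$$

Here $\mathbb B_H$ is standard two-sided fractional Brownian motion of index $H$, $\Omega$ is the second derivative of the limiting criterion, and $\sigma_Z^2$ is given in the theorem.

For $D=0$ this is the law of Chernoff (1964), and our empirical process argument follows the pattern of Kim and Pollard (1990). Fractional Brownian limits are also known in cusp estimation (Prakasa Rao, 1968). In the present problem the model and the error density are smooth, and the roughness is produced by iteration.

## 4. Choice of Weights and Examples

Xia and Tong asked for theoretical guidance on the weights. In the setting of Section 3.1 there is a simple answer. The benchmark is $\sigma^2\Sigma^{-1}$, the asymptotic covariance of the least squares regression of $y_t$ on $\mu_t(\theta)$.

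If $b\ne0$, then (2.1) and (3.1) show that equal weights with $m\to\infty$ give $\sqrt T(\tilde\theta_T-\theta_0)\Rightarrow N(0,\sigma^2\Sigma^{-1})$ if and only if

$$
m/\sqrt T\to\infty\quad\text{and}\quad m/T\to0 .
$$

Using all horizons has efficiency $3/4$. It is cheaper to discard the early horizons, which cause the bias. By Theorem B, the weights $1\{\ell<k\le2\ell\}$ with $\ell=\lceil\log^2T\rceil$ attain the benchmark.

**Example 4.1 (Every dimension occurs).** Given $D\in(0,1)$, choose $L_1,L_2>0$ with $2L_1^D+L_2^D=1$ and $\log L_1/\log L_2$ irrational. Let $g_0$ be smooth and odd, equal to $1$ on $(-\infty,-1/2]$. Let the set $\{|g_0|\le1/2\}$ consist of three disjoint intervals of lengths $L_1,L_2,L_1$, each mapped affinely onto $[-1/2,1/2]$. Then $K$ is a self-similar Cantor set of dimension $D$. For $D=0$, use a single interval, so that $K=\{0\}$.

Fit $g_\theta=g_0+\theta$, with $\theta$ near zero, to $y_t=(-1)^t+\eta_t$, where the errors are Gaussian. The model is correct. Yet for every sufficiently small $\sigma>0$ and $m/\log T\to\infty$, the error $\tilde\theta_T-0$ has exact order $T^{-1/(3+D)}$, and (3.3) holds with $\vartheta_T$ replaced by $0$. The conditions are checked at the end of the Appendix.

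**Example 4.2 (The optimal parameter need not be the true one).** Take the one-interval map and the same data, and fit $g_\theta=\theta g_0$ with $\theta$ near $1$. The phase is wrong with probability $e=\Pr(\eta_t>1)$. The limiting criterion is $\sigma^2+(1-e)(\theta-1)^2+e(\theta+1)^2$, so $\vartheta=1-2e$ for small $\sigma$. Thus the cycle theorem does not extend to Gaussian errors, and centering at $\vartheta_T$ is needed in general.

## 5. Concluding Remarks and Open Problems

A long horizon does not by itself spoil root-$T$ normality. The loss of rate comes from starting values near a moving basin boundary, and the dimension of that boundary determines its size.

Theorems C and D are limited to first-order hyperbolic skeletons and periodic signals with independent errors. The lower bound concerns the catch-all estimator and is not a minimax bound. For horizons that diverge no faster than $\log T$ we have only an upper bound, and for infinite boundaries outside (H5) below we have the order but no limit law. Higher-order skeletons with large errors, and quasi-periodic attractors, remain open.

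## Appendix: Theoretical Justification

The constants $C,c>0$ and $\gamma\in(0,1)$ may change from line to line. They do not depend on $T$, $m$ or $k$. The first theorem uses the following assumptions.

**(C1)** The law of $\{y_t\}$ is invariant under a shift by $\pi$. The sequence is strongly mixing at an exponential rate, and $\mathbf E|y_t|^{2\nu}<\infty$ for some $\nu>2$.

**(C2)** $w_k\to w_k^*$ for each $k$, $W_T\to W\in(0,\infty]$, $a_T=O(1)$ and $\kappa_T\to\kappa$.

**(C3)** $\Theta=\mathcal A\times\mathcal B$, and (2.2) holds with $\mu_t$ and $r_{t,k}$ of class $C^2$ near $\Theta$. If $\bar r_k$ is the largest, over $t$, of the $L^{2\nu}$ norms of $\|r_{t,k}\|_{C^2(\Theta)}$, then $\sum\sqrt k\,\bar r_k<\infty$. The sum is over horizons that receive positive weight for some $T$.

Define

$$
f_{t,k}=r_{t,k}^2-2r_{t,k}(y_{t+k}-\mu_{t+k}),\qquad M=\langle\mathbf E(y_t-\mu_t)^2\rangle,\qquad R=\sum_kw_k^*\langle\mathbf Ef_{t,k}\rangle .
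$$

**(C4)** If $W<\infty$, then $M+R/W$ has a unique minimizer $\vartheta$. If $W=\infty$, then $M$ has a unique minimizer $\alpha_*$, $R(\alpha_*,\cdot)$ has a unique minimizer $\beta_*$, and $\vartheta=(\alpha_*,\beta_*)$. These minimizers are interior, with nonsingular Hessians.

With equal weights, every sequence of horizons has a subsequence satisfying (C2).

Write $\nabla_W=(W^{-1}\partial_\alpha,\partial_\beta)$, with $1/\infty=0$, and $\mathcal V(\xi)=\lim n^{-1}\operatorname{Var}(\xi_1+\cdots+\xi_n)$.

**Theorem A.** *Under (C1)–(C4), $\vartheta_T\to\vartheta$ and*

$$
\sqrt T(\tilde\theta_T-\vartheta_T)\Rightarrow N\big(0,\Omega^{-1}\Lambda(\Omega^{-1})^\top\big),\qquad\Lambda=\mathcal V(\xi+\zeta)+(\kappa-1)\mathcal V(\xi).
$$

*Here $\Omega$ is the Jacobian of $(\partial_\alpha M,0)+\nabla_WR$, and*

$$
\xi_t=\big(-2(y_t-\mathbf Ey_t)\partial_\alpha\mu_t,\,0\big),\qquad\zeta_t=\sum_kw_k^*\nabla_W(f_{t,k}-\mathbf Ef_{t,k}),
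$$

*all evaluated at $\vartheta$.*

*Proof.* Expanding the squares gives $Q_T=M_T+R_T/W_T$, where

$$
M_T=T^{-1}\sum_{s=1}^Ta_s(y_s-\mu_s)^2,\qquad R_T=T^{-1}\sum_kw_k\sum_{t\le T-k}f_{t,k}.
$$

If $\varphi_t$ is a centered function of $(Y_t,y_{t+k})$, the covariance inequality for mixing sequences gives, for any constants $c_t$,

$$
\mathbf E\Big(\sum_tc_t\varphi_t\Big)^2\le C(k+1)\max_t\|\varphi_t\|_\nu^2\sum_tc_t^2.\tag{A.1}
$$

The $a_s$ are monotone and bounded, so each residue class modulo $\pi$ receives a limiting share $1/\pi$ of their sum. Hence $M_T\to M$ in $C^2(\Theta)$, in mean. The ergodic theorem for random continuous functions applies to each $k$, and $\|f_{t,k}\|_{C^2}$ has $L^\nu$ norm at most $C\bar r_k$. Hence $R_T\to R$ in the same sense.

For $W<\infty$, consistency follows. For $W=\infty$, we have $Q_T\to M$ uniformly, so $\tilde\alpha_T\to\alpha_*$ in probability. Since $\tilde\beta_T$ minimizes $R_T(\tilde\alpha_T,\cdot)$, it tends to $\beta_*$. The same reasoning applied to expectations gives $\vartheta_T\to\vartheta$.

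We scale the two blocks of the gradient differently, a device familiar from mixed-rates problems (Radchenko, 2008). Put $U_T=(\partial_\alpha M_T,0)+\nabla_{W_T}R_T$. Then $\mathbf EU_T(\vartheta_T)=0$ for large $T$, and $U_T(\tilde\theta_T)=0$ with probability tending to one. The matrix $\Omega$ is nonsingular by (C4), being block triangular when $W=\infty$. Thus

$$
\sqrt T(\tilde\theta_T-\vartheta_T)=-\{\Omega+o_P(1)\}^{-1}\sqrt T(U_T-\mathbf EU_T)(\vartheta_T).
$$

By (A.1), replacing $\vartheta_T$ by $\vartheta$ in the last factor costs $O(|\vartheta_T-\vartheta|)$ in $L^2$. Dropping the horizons beyond $k_0$ from $R_T$ costs at most $C\sum_{k>k_0}\sqrt k\,\bar r_k$. It therefore suffices to treat $T^{-1/2}\sum_t(a_t\xi_t+\zeta_t)$ with $\zeta_t$ truncated at $k_0$, and then let $k_0\to\infty$.

The sums of $(\xi_t,\zeta_t)$ over successive periods are then stationary and exponentially mixing, with a moment of order $\nu>2$. Their partial sums converge to a Brownian motion $(B_\xi,B_\zeta)$ (Herrndorf, 1984). By Helly's theorem, any subsequence has a further one along which $a_{\lceil Tu\rceil}\to a(u)$ in $L^2[0,1]$, with $\int a=1$ and $\int a^2=\kappa$. Approximating $a$ by step functions and using (A.1), we obtain the limit

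$$
B_\xi(1)+B_\zeta(1)+\int_0^1(a-1)\,dB_\xi .
$$

The integral is uncorrelated with the first two terms, so the covariance is $\Lambda$. ∎

**Lemma 1.** *For $\theta$ in a closed ball $B$, let $\phi_n(\theta,\cdot)$ map $V_n$ into $V_{n+1}$, these sets being convex and uniformly bounded. Suppose $\sup_n\|\partial_u\phi_n\|_\infty<1$, and that the derivatives of $\phi_n$ up to order three are uniformly bounded. Let $u_n,u_n'$ solve $u_{n+1}(\theta)=\phi_n(\theta,u_n(\theta))$, with initial values in a bounded subset of $C^2(B)$. Then $\|u_n\|_{C^2}\le C$ and $\|u_n-u_n'\|_{C^2}\le C\gamma^n$.*

*Proof.* The first and second derivatives of $u_n$ satisfy linear recursions with coefficient $\partial_u\phi_n$. The forcing terms involve only lower derivatives of $u_n$. This gives boundedness by induction on the order. On subtracting the recursions for $u_n$ and $u_n'$, the forcing terms are bounded by a constant times differences of lower order. A second induction gives geometric decay. ∎

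**Theorem B.** *Let $y_t=x_t+\eta_t$ as in Section 3, and $X_t=(x_t,\ldots,x_{t-p+1})$. Let $g$ be continuous on $\Theta\times\mathbb R^p$. Suppose that an interior point $\theta_0$ is the only $\theta$ with $g_\theta(X_t)=x_{t+1}$ for all $t$. Suppose also that $g$ is $C^3$ near the points $(\theta_0,X_t)$, and that this cycle has negative Lyapunov exponents.*

*There is $\epsilon_0>0$ such that the following hold whenever $|\eta_t|\le\epsilon_0$ and $w_k=1\{\ell<k\le m\}$, with $0\le\ell\le m/2$, $m<T$ and $m\to\infty$.*

1. *$\vartheta_T\to\theta_0$, and $\tilde\theta_T\to\theta_0$ in probability.*
2. *If the vectors $\partial_\theta g_{\theta_0}(X_t)$ span $\mathbb R^q$ and $\kappa_T\to\kappa$, then the normal limit in (3.1) holds and $\vartheta_T-\theta_0=O(\gamma^\ell/m)$. If also $\ell=0$, then $W_T(\vartheta_T-\theta_0)\to b$.*

*Proof.* Near each $X_t$, the $\pi$-step state map is a contraction in a suitable norm, for $\theta$ in a small closed ball $B$ about $\theta_0$. For small $\epsilon_0$, Lemma 1 gives (2.2) on $B$ with $\alpha=\theta$ and $\|r_{t,k}\|_{C^2(B)}\le C\gamma^k$. Each origin $t\le T/4$ contributes at least $m/4$ consecutive horizons to $Q_T$. Hence $W_T\asymp m$ and $a_T=O(1)$.

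We next exclude parameters outside $B$. For every realization, $Q_T(\theta_0)^{1/2}\le\epsilon_0+O(m^{-1/2})$. Suppose $Q_T(\theta)\le Q_T(\theta_0)$. For large $T$, the root mean square of $x_{t+k}-g_\theta^{[k]}(Y_t)$ over the pairs in the criterion is then at most $3\epsilon_0$. So some origin has $\pi+p$ consecutive horizons on which this difference is at most $C\epsilon_0$, where $C$ depends only on $\pi$ and $p$.

These forecasts obey the recursion $g_\theta$. By uniform continuity on compact sets, $\max_t|g_\theta(X_t)-x_{t+1}|$ is small when $\epsilon_0$ is small. By compactness and uniqueness of $\theta_0$, we can fix $\epsilon_0$ so that this forces $\theta\in B$. Thus $Q_T>Q_T(\theta_0)$ outside $B$ for every realization, and both minimizers lie in $B$.

Apply Theorem A on $B$ with $W=\infty$. The function $M=\sigma^2+\langle(x_t-\mu_t)^2\rangle$ is minimized only at $\theta_0$. Part 1 follows, because the consistency argument used neither the Hessian nor $\kappa$.

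For part 2, differentiate the recursion for $\mu_t$. A vector orthogonal to every $\partial_\theta\mu_t$ is then seen to be orthogonal to every $\partial_\theta g_{\theta_0}(X_t)$, so $\Sigma$ is nonsingular. We have $\Omega=2\Sigma$, $\zeta=0$ and $\mathcal V(\xi)=4\sigma^2\Sigma$, which gives the normal limit. Finally, $\partial_\theta\mathbf EM_T(\theta_0)=0$, so

$$
W_T(\vartheta_T-\theta_0)=-\{2\Sigma+o(1)\}^{-1}\partial_\theta\mathbf ER_T(\vartheta_T).
$$

The last gradient is $O(\gamma^\ell)$. For $\ell=0$ it tends to $\partial_\theta R(\theta_0)=-2\Sigma b$. ∎

The remaining results concern Section 3.2, with equal weights and $m\to\infty$.

**(H1)** $p=1$, the data are as in Section 3, and $\eta_t$ has a $C^2$ density $\rho$.

**(H2)** For $\theta$ near $\Theta$ and $z\in\mathbb R$, the function $g_\theta(z)$ and its derivatives in $(\theta,z)$ up to order three are bounded and continuous. For each $\theta\in\Theta$, the skeleton is hyperbolic, $K_\theta\ne\varnothing$, and $\liminf_{|z|\to\infty}\operatorname{dist}(g_\theta(z),K_\theta)>0$.

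**(H3)** The limit $Q=\lim\mathbf EQ_T$, which exists and is $C^2$ by Lemma 2, has a unique minimizer $\vartheta$. It is interior, with positive definite Hessian $\Omega$.

**(H4)** $\rho>0$, and $\partial_\theta g_\vartheta\ne0$ on $K$. The vector $\psi=(\psi_1,\ldots,\psi_\pi)$ takes at least two values in every neighborhood of every point of $K$.

**(H5)** Either $K$ is finite, or both of the following hold. For some $n$, the map $g_\vartheta$ takes $K_*=g_\vartheta^{[n]}(K)$ onto itself and is topologically mixing there. The logarithms of the absolute multipliers of the cycles in $K_*$ lie in no discrete subgroup of $\mathbb R$.

Write $|A|$ for the length of a set and $A^s$ for its closed $s$-neighborhood. Put $\omega_\theta(s)=|K_\theta^s|$ and $d_\theta(z)=\min\{1,\operatorname{dist}(z,K_\theta)\}$. Note that $g_\theta^{-1}K_\theta=K_\theta$.

In Lemmas 2 and 3, $\vartheta$ may be any point of $\Theta$. Parts (a) and (b) of Lemma 2 are quantitative forms of standard facts about repellers. Part (d) is an elementary case of the linear response method; compare Gouëzel and Liverani (2008).

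**Lemma 2.** *Under (H1) and (H2), there are a closed ball $B$ about $\vartheta$ and $\tau\in(0,1]$ such that the following hold for $\theta,\theta'\in B$.*

*(a) There is an increasing homeomorphism $H_\theta$ of $\mathbb R$, affine on gaps, with $H_\theta K=K_\theta$ and $H_\vartheta$ the identity. Its first two $\theta$-derivatives are bounded, and the velocity $v(z)=\partial_\theta H_\theta(z)|_{\theta=\vartheta}$ is continuous. For distinct $z,z'\in K$,*

$$
\Big|\log\frac{H_\theta(z)-H_\theta(z')}{z-z'}\Big|\le C|\theta-\vartheta|\big(1+\big|\log|z-z'|\big|\big).\tag{A.2}
$$

*(b) The function $\omega_\theta$ is concave, $\omega_\theta(s)\ge2s$, and $\omega_\theta(\epsilon s)\le C\epsilon^\tau\omega_\theta(s)$ for $\epsilon,s\le1$. For all $s>0$,*

$$
\mathbf E\big[\min\{1,s/d_\theta(y_t)\}^2\big]\le C\omega_\theta(s).\tag{A.3}
$$

*Moreover $D<1$, and $\omega_\theta(s)=s^{1-D+o(1)}$ as $s\to0$ and $\theta\to\vartheta$. If $|\theta-\vartheta|\log(1/s)$ stays bounded, then $\omega_\theta(s)\asymp\omega(s)$.*

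*(c) Put $\psi_{t,\theta}=\psi_t\circ H_\theta^{-1}$. Then $\psi_{t,\theta}=\psi_{t+1,\theta}\circ g_\theta$, and for $z\notin K_\theta$,*

$$
\sup_k|g_{\theta'}^{[k]}(z)-g_\theta^{[k]}(z)|\le C\min\{1,|\theta'-\theta|/d_\theta(z)\},\tag{A.4}
$$

$$
\Big|\frac1n\sum_{k=1}^n\{x_{t+k}-g_\theta^{[k]}(z)\}^2-\psi_{t,\theta}(z)\Big|\le C|\theta-\vartheta|+C\,\frac{1-\log d_\theta(z)}n.\tag{A.5}
$$

*(d) The first two moments of $g_\theta^{[k]}(y_t)$ are bounded in $C^2(B)$, uniformly in $t$ and $k$. There is $Q$ with $\|\mathbf EQ_T-Q\|_{C^2(B)}\le C/m$.*

*Proof.* Choose a multiple $P$ of $\pi$ and of the attracting periods such that $F_\theta=g_\theta^{[P]}$ has $|F_\vartheta'|\ge4$ on $K$. Choose $r_0<1$, and then $B$, so that $|F_\theta'|\ge3$ on $K^{5r_0}$ and $\sup|F_\theta-F_{\theta'}|\le r_0$. We shall shrink $B$ finitely many times.

The closure of $g_\vartheta(\mathbb R\setminus K^{r_0})$ is compact and misses $K$. So a fixed iterate takes each $z\notin K^{r_0}$, for all $\theta\in B$, into one small interval on which $F_\theta$ contracts to a fixed point. By Lemma 1, $F_\theta^n(z)$ converges geometrically in $C^2(B)$, uniformly over such $z$. Its first derivatives in $(\theta,z)$ are bounded. It follows that $K_\theta$ consists of the points whose $F_\theta$-orbits stay in $K^{r_0}$, or equivalently in $K^{5r_0}$.

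Let $z_0,\ldots,z_n$ be an $F_\theta$-orbit with $z_i\in K^{2r_0}$ for $i<n$, and put $V_i=[z_i-3r_0,z_i+3r_0]$. Every $F_{\theta'}$ has a local inverse $V_{i+1}\to V_i$ with Lipschitz constant $1/3$. Call the composite $h:V_n\to V_0$ a *branch*. Lemma 1 applies to branches.

Summing the oscillations of $\log|F_{\theta'}'|$ gives the distortion bound $|\log\{h'(u)/h'(u')\}|\le C|u-u'|$. In particular, a short interval meeting $K_\theta$ can be *blown up*: some iterate maps it with bounded distortion onto an interval of length between $c$ and $r_0$.

(a) Along the $F_\vartheta$-orbit of $z\in K$, pull $z_n$ back by the branch for $F_\theta$. By Lemma 1, the result converges in $C^2(B)$, uniformly in $z$. Call the limit $H_\theta(z)$. The approximants and their $\theta$-derivatives are continuous in $z$, hence so is $v$.

The point $H_\theta(z)$ is the only one whose $F_\theta$-orbit stays in the $V_i$. Exchanging $\theta$ and $\vartheta$ gives an inverse map, so $H_\theta:K\to K_\theta$ is a bijection with $H_\theta F_\vartheta=F_\theta H_\theta$. It preserves order by continuity in $\theta$. Extend it affinely on bounded gaps and by translations on the two unbounded ones.

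For (A.2), let $n$ be the first time that $|z_n-z_n'|>r_0$. Then $n\le C(1+|\log|z-z'||)$. At each earlier step, the difference quotients of $F_\vartheta$ and $F_\theta$ over corresponding pairs have ratio $1+O(|\theta-\vartheta|)$. So do the two distances at time $n$. Multiplying proves (A.2).

(b) We have $\omega_\theta(s)=|K_\theta|+2s+\sum_J\min(|J|,2s)$, summed over the bounded gaps of $K_\theta$. This gives concavity and the lower bound. Splitting dyadically according to $d_\theta(y_t)$ and using $\omega_\theta(2^js)\le2^j\omega_\theta(s)$ gives (A.3).

The set $K$ has no interior, since an interval in it would expand forever. By (a) and blowing up, every interval of length $s\le1$ contains one of length $cs$ that misses $K_\theta$. So for a large integer $n$, each $n$-adic interval has a child that misses $K_\theta$. Each subdivision multiplies the total length of the intervals meeting $K_\theta$ by at most $1-1/n$. This gives $\tau$, and also $D<1$.

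We use a theorem of Falconer (1989). If every small piece $K\cap U$ of a compact set can be mapped into $K$ with all distances stretched by at least $c/\operatorname{diam}U$, then the box and Hausdorff dimensions of $K$ agree. Blowing up supplies such maps, so $\omega(s)=s^{1-D+o(1)}$. The remaining claims follow by comparing covering numbers through (A.2).

(c) If the $F_\theta$-orbit of $z$ lies in $K^{2r_0}$ up to time $n$, then $V_n$ meets $K_\theta$. Pulling back gives

$$
3^n\le|(F_\theta^n)'(z)|\le C/d_\theta(z).\tag{A.6}
$$

The chain rule gives $|\partial_\theta F_\theta^n(z)|\le C\sum_i3^{-i}|(F_\theta^n)'(z)|$. Once the orbit has left $K^{2r_0}$, the further iterates have bounded derivatives. Hence $\sup_k|\partial_\theta g_\theta^{[k]}(z)|\le C/d_\theta(z)$. By (a), $|d_\theta-d_{\theta'}|\le C|\theta-\theta'|$. Integration along a segment proves (A.4) when $|\theta'-\theta|\le cd_\theta(z)$, and boundedness of $g$ proves it otherwise.

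Basins are open in $(\theta,z)$ and $B$ is connected. So the fixed point of $F_\theta$ reached from $H_\theta(z)$ is the continuation of the one reached from $z$ at $\vartheta$. Also, $g_\theta$ permutes these fixed points as $g_\vartheta$ does. This gives the identity for $\psi_{t,\theta}$. The fixed points move by $O(|\theta-\vartheta|)$, and (A.6) bounds the exit time, which proves (A.5).

(d) Take a smooth $\chi$ with $0\le\chi\le1$, equal to one on $K^{r_0}$ and supported in the interior of $K^{2r_0}$. Write $k=nP+i$ with $1\le i\le P$, and let $\phi_\theta$ be $g_\theta^{[i]}$ or its square. Put

$$
\rho_j(\theta,u)=\sum_{z:F_\theta^j(z)=u}\rho(z-x_t)\prod_{l<j}\frac{\chi(z_l)}{|F_\theta'(z_l)|},\qquad z_l=F_\theta^l(z),
$$

omitting terms in which some $\chi(z_l)$ vanishes. Telescoping the products of $\chi$ and changing variables gives

$$
\mathbf E\phi_\theta(F_\theta^ny_t)=\sum_{j<n}\int\phi_\theta(F_\theta^{n-j}u)\{1-\chi(u)\}\rho_j\,du+\int\phi_\theta\,\rho_n\,du.\tag{A.7}
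$$

For $j\ge1$, the function $\rho_j$ is compactly supported and locally a finite sum over branches, so it is $C^2$. At fixed $u$, each $z_l$ has two bounded $\theta$-derivatives by Lemma 1. Each term and its first two $\theta$-derivatives are therefore at most $Cj^2/|(F_\theta^j)'(z)|$. By (A.6) and (b), the $L^1(du)$ norms of $\rho_j$ and of these derivatives are at most

$$
Cj^2\,|\{z:z_l\in K^{2r_0}\text{ for all }l<j\}|\le Cj^2\omega_\theta(C3^{-j})\le C\gamma^j .
$$

Where $\chi(u)<1$, the iterate $F_\theta^{n-j}u$ is within $C\gamma^{n-j}$ of its limit in $C^2(B)$. So (A.7) converges geometrically in $C^2(B)$.

The expected loss at $(t,k)$ is thus within $C\gamma^k$, in $C^2(B)$, of a function periodic in both $t$ and $k$. Averaging over the pairs in $Q_T$, of which there are at least $mT/2$, proves (d). ∎

Put $S_T=Q_T-\mathbf EQ_T$.

**Lemma 3.** *Under (H1) and (H2), let $\theta\in B$, $s\le1$ and $B_s=\{\theta'\in B:|\theta'-\theta|\le s\}$. Then*

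$$
\mathbf E\sup_{\theta'\in B_s}|S_T(\theta')-S_T(\theta)|\le C\{\omega_\theta(s)/T\}^{1/2}.
$$

*If $\theta$ and $s$ vary with $T$ so that $T\omega_\theta(s)\to\infty$, then for fixed $\epsilon\in(0,1)$,*

$$
\mathbf E\sup_{\theta',\theta''\in B_s,\ |\theta'-\theta''|\le\epsilon s}|S_T(\theta')-S_T(\theta'')|\le\{C\epsilon^{\tau/4}+o(1)\}\{\omega_\theta(s)/T\}^{1/2}.
$$

*Proof.* Fix $k$. Split the pairs $(y_t,y_{t+k})$ according to $t$ modulo $\pi$ and the parity of $\lfloor t/k\rfloor$. This gives at most $2\pi$ i.i.d. samples. By Jensen's inequality, enlarging each to size $T$ can only increase the expected supremum of its centered sum.

Consider the class of differences of two squared prediction errors with parameters in $B_s$, divided by $\omega_\theta(s)^{1/2}$. By (A.4) it has the envelope

$$
\bar f=C\omega_\theta(s)^{-1/2}(1+|y_{t+k}|)\min\{1,s/d_\theta(y_t)\},
$$

and $\mathbf E\bar f^2\le C$ by (A.3). For $\theta'\in B_s$, Lemma 2 gives

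$$
\omega_{\theta'}(\epsilon s)\le C\epsilon^\tau\omega_{\theta'}(s)\le C\epsilon^\tau\omega_\theta(s).
$$

So parameter cells of radius $\epsilon s$ yield $L^2$ brackets of size $C\epsilon^{\tau/2}$. The bracketing numbers satisfy $N_{[\,]}(u)\le Cu^{-4q/\tau}$ for $u\le1$, uniformly in $k$.

Write $\mathcal L(u)=\{1+\log N_{[\,]}(u)\}^{1/2}$. For a class whose members have $L^2$ norm below $u$, Lemma 19.34 of van der Vaart (1998) bounds the expected supremum of the normalized empirical process by

$$
C\int_0^u\mathcal L+C\sqrt T\,\mathbf E\big[\bar f\,1\{\bar f>\sqrt T\,u/\mathcal L(u)\}\big].
$$

The second term is at most $C\{\mathcal L(u)/u\}\mathbf E[\bar f^2\,1\{\bar f>\sqrt Tu/\mathcal L(u)\}]$, which is bounded for fixed $u$. It tends to zero when $T\omega_\theta(s)\to\infty$, because the event then forces $|y_{t+k}|$ to be large and $y_{t+k}$ is independent of $y_t$.

Take $u=C$ for the first claim. For the second, restrict the class to $|\theta'-\theta''|\le\epsilon s$ and take $u=C\epsilon^{\tau/2}$. Finally sum over $k\le m$ and divide by $TW_T\ge mT/2$. ∎

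**Theorem C.** *Assume (H1)–(H3), and define $\delta_T$ by (3.2).*

1. *$\vartheta_T-\vartheta=O(1/m)$, and $\tilde\theta_T-\vartheta_T=O_P(T^{-1/(3+D)+\epsilon})$ for every $\epsilon>0$. If $m\ge\log T$, then $\tilde\theta_T-\vartheta_T=O_P(\delta_T)$.*
2. *If (H4) holds and $m/\log T\to\infty$, then for some $c>0$,*

$$
\liminf_{T\to\infty}\Pr(|\tilde\theta_T-\vartheta_T|>c\delta_T)\ge1/3 .
$$

*Proof. Step 1: the upper bound.* Cover $\Theta$ by finitely many balls from Lemma 2. Part (d) of that lemma gives $\vartheta_T-\vartheta=O(1/m)$. It also gives $\mathbf EQ_T(\theta)-\mathbf EQ_T(\vartheta_T)\asymp|\theta-\vartheta_T|^2$ on a fixed ball about $\vartheta$.

The splitting in Lemma 3 and the law of large numbers give $S_T\to0$ pointwise in probability, the losses being uniformly integrable. Lemma 3 makes the convergence uniform, so $\tilde\theta_T\to\vartheta$ in probability.

Let $\delta$ solve $T\delta^4=\omega_{\vartheta_T}(\delta)$. Within the fixed ball, Markov's inequality and concavity give

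$$
\Pr(2^j\delta<|\tilde\theta_T-\vartheta_T|\le2^{j+1}\delta)\le\frac{C\{\omega_{\vartheta_T}(2^{j+1}\delta)/T\}^{1/2}}{4^j\delta^2}\le C2^{-3j/2}.
$$

So $\tilde\theta_T-\vartheta_T=O_P(\delta)$, and part 1 follows from Lemma 2(b).

*Step 2: reduction to independent terms.* From now on $m/\log T\to\infty$ and $\delta=\delta_T$. Put $\theta(u)=\vartheta_T+\delta u$, $m_t=\min(m,T-t)$ and $n_T=\sum m_t=TW_T$. Define

$$
Z_T(u)=\delta^{-2}\{S_T(\theta(u))-S_T(\vartheta_T)\}.
$$

We claim that, for every bounded sequence $u=u_T$,

$$
Z_T(u)=\delta^{-2}\sum_t\frac{m_t}{n_T}(1-\mathbf E)\{\psi_{t,\theta(u)}(y_t)-\psi_{t,\vartheta_T}(y_t)\}+o_P(1).\tag{A.8}
$$

It suffices to show that the terms omitted from $S_T(\theta(u))-S_T(\vartheta_T)$ have variance $o(\omega(\delta)/T)$.

Let $\Delta_{t,k}=g_{\theta(u)}^{[k]}(y_t)-g_{\vartheta_T}^{[k]}(y_t)$. The errors in the targets contribute the martingale $-2n_T^{-1}\sum_s\eta_s\sum_k\Delta_{s-k,k}$. For fixed $s$, the $\Delta_{s-k,k}$ are independent. Their means are $O(\delta)$ by Lemma 2(d), and their second moments are $O(\omega(\delta))$ by (A.3) and (A.4). The martingale therefore has variance at most $CT^{-1}\{\delta^2+\omega(\delta)/m\}$, as required.

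The rest is a sum of independent terms. Let $e_t$ be $m_t/m$ times the error made in replacing the increment of $m_t^{-1}\sum_{k\le m_t}\{x_{t+k}-g_\theta^{[k]}(y_t)\}^2$ by the increment of $\psi_{t,\theta}(y_t)$. The latter increment vanishes unless $d_{\vartheta_T}(y_t)\le C\delta$. With (A.4), this gives $|e_t|\le C\min\{1,\delta/d_{\vartheta_T}(y_t)\}$.

By (A.5), also $|e_t|\le\epsilon_T:=C\log T/m+C\delta$, unless $y_t$ is within $1/T$ of $K_{\theta(u)}\cup K_{\vartheta_T}$. That event has probability $o(\omega(\delta))$ by Lemma 2(b). So (A.3) and concavity give

$$
\mathbf Ee_t^2\le C\epsilon_T^2\,\omega_{\vartheta_T}(\delta/\epsilon_T)+o(\omega(\delta))=o(\omega(\delta)).
$$

This proves (A.8). Its summands are bounded by $C/(T\delta^2)$, which tends to zero since $\delta\ge T^{-1/3}$. Hence Lindeberg's theorem applies.

*Step 3: a lower bound on the variance.* Write $\psi_\theta=(\psi_{t,\theta})_{t\le\pi}$ and $\bar\theta=\vartheta_T$. Every interval of small radius $s$ centered in $K_{\bar\theta}$ contains two intervals of length $cs$ on which $\psi_{\bar\theta}$ takes different constant values. For a fixed radius this follows from (H4), compactness and Lemma 2(a). Blowing up gives it for all smaller radii, since $\psi_{\bar\theta}\circ F_{\bar\theta}=\psi_{\bar\theta}$.

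Choose at least $c\,\omega_{\bar\theta}(s)/s$ points $z\in K_{\bar\theta}$, spaced $3s$ apart, at all of which one coordinate derivative $\partial g_{\bar\theta}/\partial\theta_i$ has modulus at least $c$. This is possible by (H4) and the pigeonhole principle. Let $\mathbf e_i$ be the $i$th unit vector. For each chosen $z$, consider

$$
(z',l)\mapsto\big(g_{\bar\theta}(z'),\,g_{\bar\theta+l\mathbf e_i}(z')\big),\qquad|z'-z|\le s,\quad|l|\le s .
$$

Its Jacobian is bounded away from zero, because $|g_\theta'|\ge c$ on $K^{5r_0}$. Its image therefore contains a square of side $cs$ centered at $(g_{\bar\theta}(z),g_{\bar\theta}(z))$. Hence $\psi_{\bar\theta}$ differs at the two coordinates on a set of $(z',l)$ of area at least $cs^2$.

Sum over $z$ and apply Fubini's theorem. We obtain $\theta$ with $|\theta-\bar\theta|\le s$ and

$$
|\{z'\in K^{5r_0}:\psi_{\bar\theta}(g_\theta z')\ne\psi_{\bar\theta}(g_{\bar\theta}z')\}|\ge c\,\omega_{\bar\theta}(s).
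$$

Let $\mathcal S=\{\psi_\theta\ne\psi_{\bar\theta}\}$. By the identity in Lemma 2(c), almost every $z'$ in the displayed set has $z'\in\mathcal S$ or $g_\theta(z')\in\mathcal S$. The set $K^{5r_0}$ has finitely many components, on each of which $|g_\theta'|\ge c$. Therefore $|\mathcal S|\ge c\,\omega_{\bar\theta}(s)$.

Take $s=\epsilon\delta$. By concavity and $\rho>0$, there is $u_T$ with $|u_T|\le\epsilon$ for which the sum in (A.8) has variance at least $c\epsilon$ for large $T$. Here the squared means, of order $\omega(\delta)^2$, are negligible.

*Step 4: conclusion.* The drift $\delta^{-2}\{\mathbf EQ_T(\theta(u))-\mathbf EQ_T(\vartheta_T)\}$ lies between $0$ and $C|u|^2$. So for a small fixed $\epsilon$,

$$
\liminf\Pr\{Q_T(\theta(u_T))-Q_T(\vartheta_T)<-\epsilon^2\delta^2\}\ge0.4 .
$$

By Lemmas 2(b) and 3, $\mathbf E\sup_{|u|\le\epsilon'}|Z_T(u)|\le C(\epsilon')^{\tau/2}$. Choose $\epsilon'$ so that this supremum exceeds $\epsilon^2$ with probability at most $0.05$. With limiting probability at least $0.35$, no minimizer then lies within $\epsilon'\delta$ of $\vartheta_T$. ∎

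The limit law needs exact asymptotics for the variance. We obtain them by counting gaps with a renewal theorem, a method used for Minkowski contents by Kesseböhmer and Kombrink (2012). Here pairs of gaps must be counted.

**Lemma 4.** *Under (H2) and (H5), $\omega(s)\asymp s^{1-D}$ as $s\to0$. There are finite measures $\lambda_t$ on $K$ such that, for every compact interval $U$ with endpoints outside $K$,*

$$
|s|^{D-1}\int_U\{\psi_t(z+s)-\psi_t(z)\}^2dz\to\lambda_t(U)\qquad(s\to0).
$$

*If $K$ is finite, $\lambda_t$ gives each point the squared jump of $\psi_t$ there. Otherwise $\lambda_t$ is a multiple of the $D$-dimensional Hausdorff measure $\mathcal H$ on $K$.*

*Proof.* The finite case is immediate. Otherwise take $P$ so large that $F=F_\vartheta$ maps $K$ onto $K_*$. Since $F^{-1}K=K$ and $F$ is a local diffeomorphism near $K$, the set $K_*$ is open and closed in $K$. On this totally disconnected set, $F$ is open, expanding and mixing. It is therefore conjugate to a mixing subshift of finite type (Parry, 1966), on which $\log|F'|$ is Hölder continuous and nonlattice.

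We use two known results. First, $D$ is positive, the potential $-D\log|F'|$ has zero pressure, and its eigenmeasure is proportional to $\mathcal H$ on $K_*$. This measure gives mass of order $s^D$ to small intervals of length $s$ centered in $K_*$ (Przytycki and Urbański, 2010, Chapter 9). Since $F:K\to K_*$ is locally bi-Lipschitz, $\omega(s)\asymp s^{1-D}$.

Second, Theorem 1 of Lalley (1989) gives, for $z\in K_*$ and $U$ open and closed in $K_*$,

$$
s^D\,\#\{(n,z'):z'\in U,\ F^nz'=z,\ |(F^n)'(z')|\le1/s\}\to A(z)\mathcal H(U),\tag{A.9}
$$

with $A(z)$ finite and independent of $U$. This extends to open and closed $U\subset K$. Indeed, split $U$ into small pieces on which $F$ is injective and $F'$ is nearly constant, and apply (A.9) to their images. For $z\in K\setminus K_*$ there are no preimages, and $A(z)=0$.

Let $I$ be an interval of length at most $r_0$ with an endpoint $z\in K$, and let $h$ range over the branches at $z$ of all depths. Apart from finitely many, these factor as $h_1\circ h_0$ with $h_0$ of depth $L$. The distortion bound gives

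$$
|hI|=|h_1'(h_0z)|\,|h_0I|\exp\{O(3^{-L})\}.
$$

Apply (A.9) for each of the finitely many $h_0$. The upper and lower limits of $s^D\#\{h:h(z)\in U,\ |hI|\ge s\}$ then lie within a factor $\exp\{O(3^{-L})\}$ of $\mathcal H(U)\sum_{h_0}A(h_0z)|h_0I|^D$. Letting $L\to\infty$ shows that the limit exists and has the form $A_I\mathcal H(U)$. Integration in $s$ yields

$$
s^{D-1}\sum_{h:\,h(z)\in U}\min(s,|hI|)\to A_I\mathcal H(U)/(1-D).\tag{A.10}
$$

Take $s>0$; changing its sign alters the integral in the lemma by $O(s)$. Up to $O(s)$, that integral is the sum of

$$
\{\psi_t(J)-\psi_t(J')\}^2\,|J\cap(J'-s)|
$$

over gaps $J\subset U$ and gaps $J'$ to their right. For $J=(z_1,z_2)$ and $J'=(z_3,z_4)$, the overlap equals

$$
\min(s,z_3-z_1)+\min(s,z_4-z_2)-\min(s,z_3-z_2)-\min(s,z_4-z_1).\tag{A.11}
$$

This expression is unchanged by reflection.

Call a pair of gaps *close* if its convex hull has length at most $r_0$. Call a close pair *primitive* if its image under $F$ is not close. Every close pair is, in exactly one way, the image of a primitive pair under a branch, possibly the identity. Branches preserve the values of $\psi_t$.

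By (A.10) and (A.11), the images of one primitive pair contribute $\{A'\mathcal H(U)+o(1)\}s^{1-D}$, with $A'$ independent of $U$. The endpoints of $U$ affect only finitely many of these images, because they lie outside $K$.

It remains to sum over primitive pairs. Suppose a pair has positive overlap and both gap lengths in $[\epsilon s,s/\epsilon]$. Its hull has length at most $3s/\epsilon$. By bounded distortion, for small $s$ it comes from a primitive pair whose gaps have length at least $c\epsilon^2$. There are finitely many such primitive pairs.

Pairs with a gap shorter than $\epsilon s$ contribute at most $C\omega(\epsilon s)$. Each gap longer than $s/\epsilon$ contributes at most $Cs$, and there are at most $2+(\epsilon/s)\omega(s/\epsilon)$ of these. All remaining pairs thus contribute at most $C(\epsilon^{1-D}+\epsilon^D)s^{1-D}$ for small $s$. Let $s\to0$ and then $\epsilon\to0$. ∎

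**Theorem D.** *Assume (H1)–(H3) and (H5). Let $m/\log T\to\infty$ and $m/T\to c_0\in[0,1]$, and define $\kappa$ by (2.1). Then*

$$
T^{1/(3+D)}(\tilde\theta_T-\vartheta_T)\Rightarrow\arg\min_{u\in\mathbb R^q}\Big\{\tfrac12u^\top\Omega u+\sqrt\kappa\,Z(u)\Big\},
$$

*where $Z$ is the continuous centered Gaussian process with $Z(0)=0$ and*

$$
\mathbf E\{Z(u)-Z(u')\}^2=\Big\langle\int_K|v(z)^\top(u-u')|^{1-D}\rho(z-x_t)\,\lambda_t(dz)\Big\rangle .
$$

*The minimizer is almost surely unique. Under (H4) it is not almost surely zero. For $q=1$, (3.3) holds with $\sigma_Z^2=\mathbf EZ(1)^2$.*

*Proof.* By Lemma 4, Step 2 above remains valid with $\delta=T^{-1/(3+D)}$. Fix $u,u'$, and write $H_1=H_{\theta(u)}$ and $H_2=H_{\theta(u')}$. We first show that

$$
\delta^{D-1}\int\{\psi_t(H_1^{-1}y)-\psi_t(H_2^{-1}y)\}^2\rho(y-x_t)\,dy\to\int_K|v(z)^\top(u-u')|^{1-D}\rho(z-x_t)\,\lambda_t(dz).\tag{A.12}
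$$

Both parameters are within $o(1/\log T)$ of $\vartheta$. By (A.2), each $H_i$ multiplies distances of at least $\delta^2$ between points of $K$ by $1+o(1)$, uniformly. It maps smaller distances to at most $2\delta^2$. Splitting any interval at its first and last points in $K$ gives, uniformly over real $z,z'$,

$$
H_i(z')-H_i(z)=\{1+o(1)\}(z'-z)+O(\delta^2).
$$

Also $H_1(z)-H_2(z)=\delta v(z)^\top(u-u')+o(\delta)$ by Lemma 2(a). Together these give, uniformly in $z$,

$$
H_2^{-1}H_1(z)=z+\delta v(z)^\top(u-u')+o(\delta).
$$

Substitute $y=H_1(z)$ in (A.12), gap by gap. The gaps shorter than $\delta^2$ and their images have total length $O(\omega(\delta^2))=o(\delta^{1-D})$. On the other gaps $H_1'=1+o(1)$. The integrand vanishes outside $K^{C\delta}$.

Cover $K$ by finitely many disjoint compact intervals $U_j$, with endpoints outside $K$, on which $v^\top(u-u')$ and $\rho(\cdot-x_t)$ oscillate by at most $\epsilon$. Replace both functions by one of their values on each $U_j$. Freezing the density costs $O(\epsilon\delta^{1-D})$. Freezing the shift matters only where the shifted point lies in $K^{2\epsilon\delta}$, and so costs $O((\epsilon\delta)^{1-D})$ in total. Apply Lemma 4 on each $U_j$ and let $\epsilon\to0$. This proves (A.12).

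Over each residue class modulo $\pi$, we have $T\sum(m_t/n_T)^2\to\kappa/\pi$. Also $T\delta^4=\delta^{1-D}$. By (A.8), (A.12) and Lindeberg's theorem, the finite-dimensional laws of $Z_T$ converge to those of $\sqrt\kappa Z$. Lemma 3 gives tightness on compact sets. By Lemma 2(d), the drift converges locally uniformly to $u^\top\Omega u/2$.

Lemma 3 also gives $\mathbf E\sup_{|u|\le L}|Z(u)|\le C\sqrt L$ for $L\ge1$. By the Borel–Cantelli lemma, $Z(u)=o(|u|^2)$ at infinity, so the limit process attains its minimum.

A continuous Gaussian process whose increments between distinct points have positive variance has, almost surely, at most one minimizer (Kim and Pollard, 1990, Lemma 2.6). The directions in which $Z$ has zero increments form a subspace. Minimize the strictly convex quadratic along that subspace first, and apply this lemma on its orthogonal complement. This proves uniqueness.

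The sequence $\delta^{-1}(\tilde\theta_T-\vartheta_T)$ is tight by Theorem C. The argmin continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) now gives the convergence. Part 2 of Theorem C shows that the limit is nontrivial under (H4). For $q=1$, the process $Z$ is $\sigma_Z\mathbb B_{(1-D)/2}$, and self-similarity gives (3.3). ∎

*Verification of Example 4.1.* The map $g_0$ is hyperbolic, with the single attracting cycle $\{-1,1\}$. By the proof of Lemma 2, (H2) holds on a small interval $\Theta$ about zero.

In (A.7), the terms with $j\ge1$ are bounded in $C^2(\Theta)$ by $C\gamma^j$ times the $C^2$ norm of $\rho(\cdot-x_t)$ on $K^{2r_0}$. For Gaussian errors this norm tends to zero with $\sigma$, while the term $j=0$ concentrates at $x_t$. Hence $Q(\theta)-\sigma^2\to\theta^2$ in $C^2(\Theta)$, and (H3) holds for small $\sigma$.

Since $g_0$ is odd, changing the sign of $\theta$ has the same effect on the expected loss as replacing $t$ by $t+1$. So $Q$ is even and $\vartheta=0$. The derivatives at zero cancel for successive origins, whence $(\mathbf EQ_T)'(0)=O(1/T)$ and $\vartheta_T=O(1/T)$.

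Both phases, with costs $0$ and $4$, occur near every point of $K$, and $\partial_\theta g_\theta=1$. This gives (H4). In the three-interval case, $g_0$ acts on $K$ as the full shift on three symbols, with fixed points of absolute multipliers $1/L_1$ and $1/L_2$. This gives (H5). ∎
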